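# Optimal Accessing of User-Dependent Nonstochastic Channels in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the optimal high-probability regret of centralized channel sensing, probing, and accessing against an adaptive adversary. There are $N$ channels and $k\le N$ secondary users. The users form $g$ groups, and each group sees its own data rates. We give a polynomial-time scheme whose regret over $n$ rounds is, with probability $1-\delta$,
$$O\Big(\sqrt{ngN\big(k\ln(egN/k)+\ln(1/\delta)\big)}\Big).$$
For groups of equal size with $gN\ge 2k$, we prove a matching lower bound, capped at the trivial value $kn$, for every $n$ and every $\delta$ below an absolute constant. Li et al. obtained $6k\sqrt{nN\ln N}$ when all users see the same rates. Our bound is smaller by a factor of order at least $\sqrt k$ in that case. It keeps their order when all users see different rates, even at $\delta=N^{-k}$. The best later bounds multiply $\ln(1/\delta)$ by $k$, and we remove this factor. A second scheme takes amortized time $O(k\log n\log N)$ per round and is optimal when $\delta$ is polynomially small in $gN/k$.

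## I. INTRODUCTION

We consider a cognitive radio network in which $k$ secondary users (SUs) share $N$ channels whose qualities follow no statistical law. In each round a coordinator gives every SU a different channel to sense, probe, and access, and it learns only the probed rates. Its *regret* is the amount of data lost against the best fixed assignment. A network is run only once, so we ask for a regret bound that holds with probability $1-\delta$.

Li et al. [13, Theorem 8] gave a scheme with regret $6k\sqrt{nN\ln N}$ over $n$ rounds and time $O(kN)$ per round. Their system model lets a rate depend on the user, but that theorem assumes one rate per channel. Other work on semi-bandit problems covers $d$ unknown rates per round, where $d=N$ for common rates and $d=kN$ for user-dependent rates. The best high-probability bound we know of is $O(\sqrt{nd\,k\ln(d/\delta)})$; see [15], [18] and Section V. It controls the estimation error of each rate separately, and so pays for the confidence level $k$ times.

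We show that it is enough to pay once. Our main scheme has regret
$$O\Big(\sqrt{nd\,\big(k\ln(ed/k)+\ln(1/\delta)\big)}\Big)$$
(Theorem 5), and this order is optimal (Theorem 9). For constant $\delta$ it differs from the best earlier bound only inside the logarithm. The gain grows to a factor of order $\sqrt k$ as $\delta$ decreases. For example, with user-dependent rates and $\delta=N^{-k}$, the regret drops from $O(k^{3/2}\sqrt{nN\ln N})$ to $O(k\sqrt{nN\ln N})$. The difficulty is that the edges of a random matching can be forced to be perfectly correlated. We overcome it with a two-stage sampler and a rate estimator that depends on the intermediate stage. We also give a faster scheme (Theorem 8), with regret $O(\sqrt{ndk\ln(3d/(k\delta))})$ and time per round nearly linear in $k$.

Section II states the model. Section III presents the sensing/probing/accessing (SPA) schemes, and Section IV proves the lower bound. Earlier work is discussed in Section V, and Section VI concludes.

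## II. SYSTEM MODEL AND PROBLEM

### A. Network and System Model

There are $N$ channels and $k\le N$ SUs. The SUs form $g$ known groups of sizes $k_1,\dots,k_g\ge1$, and the members of a group see the same rates. Thus $g=1$ is the setting of [13, Theorem 8], while $g=k$ puts no restriction on the rates.

A *link* is a pair $j=(u,i)$ of a group $u$ and a channel $i$. Put
$$d=gN,\qquad K=d/k\ge g .$$
In round $t$, link $j$ has a scaled rate $R_{j,t}\in[0,1]$, which is $0$ if the channel is busy. Its *loss* is $\ell_{j,t}=1-R_{j,t}$. The adversary may randomize, and may choose the rates of round $t$ from everything that happened in earlier rounds. It does not see the scheme's random choices in round $t$.

### B. Problem Formulation

An *assignment* is a set of links with $k_u$ links in group $u$ and at most one link on each channel. We identify it with its indicator vector. The assignments are the integer points of
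$$\mathcal P=\Big\{x\ge0:\ \sum_i x_{u,i}=k_u\ \ \forall u,\quad \sum_u x_{u,i}\le1\ \ \forall i\Big\}.$$
In round $t$ the scheme chooses an assignment $\theta_t$ and observes the rates of its links. Its regret is
$$\rho=\max_{\chi}\sum_{t=1}^n\langle\chi-\theta_t,R_t\rangle=\max_\chi\sum_{t=1}^n\langle\theta_t-\chi,\ell_t\rangle ,$$
where $\chi$ ranges over assignments. The scheme knows $n$ and $\delta$. Running times count operations on real numbers.

We use two consequences of Markov's inequality for an adapted sequence $X_1,\dots,X_n$. Each conclusion holds with probability at least $1-\delta$.

**(F1)** If $E[e^{X_t}\mid\text{past}]\le1$ for all $t$, then $\sum_tX_t\le\ln(1/\delta)$.

**(F2)** If $X_t\in[0,a]$ has conditional mean at most $\mu_t$, then $\sum_tX_t\le2\sum_t\mu_t+a\ln(1/\delta)$. This follows from (F1) and $e^v\le1+2v$ on $[0,1]$.

## III. OPTIMAL SPA SCHEMES

Both schemes learn a point $x\in\mathcal P$ and draw an assignment with mean $x$. They use the same learner and different samplers. We first present the scheme with optimal regret, and then the faster one.

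### A. SPA for User-Dependent Nonstochastic Channels

*1) Protocol Overview:* The usual loss estimate is $\theta_j\ell_j/(x_j+\gamma)$, where $\gamma$ is a small parameter [12], [15]. We would like the errors of any $k$ such estimates to add up as if they were independent.

No sampler can ensure this. Let $g=k=N$, and let $\chi_0,\chi_1$ be assignments whose union is one cycle through all users and channels. If $x=(1-\gamma)\chi_0+\gamma\chi_1$, then every sampler with mean $x$ plays either all of $\chi_1$ or none of it. Replacing $\gamma$ by $k\gamma$ in the estimate compensates for such correlation, but it can multiply the bias by $k$.

Our sampler first moves from $x$ to a random point $y$ by weakly correlated steps. At the end, only $O(g)$ entries of $y$ are far from $0$ and $1$. It then rounds $y$ and applies the larger correction relative to $y$. The total bias is $O(\gamma d+k\gamma g)=O(\gamma d)$, the same order as for the usual estimate.

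*2) Learning a Fractional Assignment:* In Algorithm 1, each group runs exponential weights and pays a surcharge on overloaded channels. No projection onto $\mathcal P$ is needed.

---

**Algorithm 1** Coordinated SPA Scheme for $g$ Groups

**Parameters:** $\gamma\in(0,1/K]$, a block length $B$, and a sampler.

**Initialization:** Set $h=\lceil\log_2(1/\gamma)\rceil$ and $\Gamma_j=0$ for all links. Divide the rounds into blocks of length $B$; the last block may be shorter. For each block:

1. Compute
$$w_{u,i}=\frac{k_ue^{-\gamma\Gamma_{u,i}}}{\sum_{i'}e^{-\gamma\Gamma_{u,i'}}},\quad L_i=\sum_uw_{u,i},\quad s_i=\frac1{\max(1,L_i)},\quad p_{u,i}=s_iw_{u,i}.$$
2. Round the entries of $p$ down to multiples of $2^{-h}$. Then raise each entry in turn as far as the row bound $k_u$ and the column bound $1$ allow. Call the result $x$.
3. In each round $t$ of the block, call the sampler with fresh randomness. It returns an assignment $\theta_t$ with mean $x$ and factors $q_{j,t}\in[0,1]$. Sense, probe, and access $\theta_t$, and set
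$$\hat\ell_{j,t}=\frac{q_{j,t}\,\theta_{j,t}\,\ell_{j,t}}{x_j+\gamma}.$$
4. For each link $j=(u,i)$, add to $\Gamma_j$ the block cost
$$G_j=\sum_{t\text{ in the block}}\big(s_i\hat\ell_{j,t}+2\cdot\mathbf 1\{L_i>1\}\big).$$

---

Step 2 produces $x\in\mathcal P$. Indeed, if some row stayed below $k_u$, every column would be full, giving total mass $N\ge k$, a contradiction. The entries of $x$ are multiples of $2^{-h}$, and $p_j\le x_j+\gamma$.

For each round and each block, define
$$V_t=\sum_i(L_i-1)_+,\qquad D_t=\langle\theta_t,\ell_t\rangle-\langle p,\hat\ell_t\rangle,\qquad Q=\sum_jw_j\min(\gamma G_j^2,G_j).$$
Also let
$$Z=\max_{|M|=k}\ \sum_{t=1}^n\sum_{j\in M}(\hat\ell_{j,t}-\ell_{j,t}),$$
where $M$ ranges over all sets of $k$ links.

**Lemma 1:** On every run,
$$\rho\le\frac{k\ln K}{\gamma}+\sum_{\rm blocks}Q+\sum_t(D_t-2V_t)+Z. \tag{1}$$
Moreover, with $a_j=1-p_j/(x_j+\gamma)\in[0,1]$,
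$$0\le D_t\le\sum_j\theta_{j,t}\min(1,\,a_j+1-q_{j,t}),\qquad \langle a,x\rangle\le V_t+\gamma d. \tag{2}$$

*Proof:* Fix an assignment $\chi$, and let $\Phi_u=\frac{k_u}{\gamma}\ln\big(\frac1N\sum_ie^{-\gamma\Gamma_{u,i}}\big)$. This starts at $0$. Since $e^{-v}\le1-v+\min(v^2,v)$ for $v\ge0$, a block increases $\sum_u\Phi_u$ by at most $Q-\langle w,G\rangle$.

At the end, keep only the $k_u$ terms that belong to $\chi$ and apply Jensen's inequality. This gives
$$\Phi_u\ge-\frac{k_u}\gamma\ln\frac N{k_u}-\sum_i\chi_{u,i}\Gamma_{u,i}.$$
By concavity, $\sum_uk_u\ln(N/k_u)\le k\ln K$. Hence
$$\sum_{\rm blocks}\langle w-\chi,G\rangle\le\frac{k\ln K}\gamma+\sum_{\rm blocks}Q .$$
We have $s_i\le1$, and $\chi$ uses each channel at most once. So round $t$ contributes at least $\langle p-\chi,\hat\ell_t\rangle+2V_t$ to the left side. Now (1) follows from the identity
$$\langle\theta_t-\chi,\ell_t\rangle=D_t+\langle p-\chi,\hat\ell_t\rangle+\langle\chi,\hat\ell_t-\ell_t\rangle .$$

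The first part of (2) follows from $D_t=\sum_j\theta_{j,t}\ell_{j,t}\big(1-(1-a_j)q_{j,t}\big)$. For the second, use $a_jx_j\le x_j+\gamma-p_j$ together with $\sum_jx_j=k$ and $\sum_jp_j=k-V_t$. ∎

*3) Drawing an Assignment:* Algorithm 2 is the sampler. Its first stage is a sub-isotropic random walk in the sense of Bansal [4]. Its second stage is the dependent rounding of Gandhi et al. [8]. We prove the properties we need. Throughout this part, $x$ is fixed and the round index is dropped.

---

**Algorithm 2** Two-Stage Sampler

**Parameters:** $x\in\mathcal P$, $\gamma\in(0,1]$, and $\beta=\min(1,k\gamma)$.

**Initialization:** Add a row $0$ to $x$ so that every column sums to $1$. Set $y=x$. Call an entry *live* if $y_j>\gamma$.

1. In each column, form as many disjoint pairs of live entries as possible. If there are fewer than $6g$ pairs in total, go to Step 4.
2. Let $S$ consist of $6g$ of the pairs. View a pair $r$ with entries $r^+=(u,i)$ and $r^-=(u',i)$ as an arc from $u$ to $u'$ on the vertex set $\{0,\dots,g\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the circulations, i.e., the real flows conserved at every vertex. While some $\Pi_{rr}<1/2$, delete $r$ from $S$ and recompute $\Pi$.
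3. Let $\varepsilon$ be the smallest entry in a pair of $S$, divided by $24g$. Let $\phi$ be a uniformly random column of $\Pi$, multiplied by $\pm\varepsilon$ with a fair sign. For each $r\in S$, add $\phi_r$ to $y_{r^+}$ and subtract it from $y_{r^-}$. Go to Step 1.
4. Set $\theta=y$. While $\theta$ has a fractional entry, take a simple cycle of fractional entries in the bipartite graph of rows and columns. Alternately add and subtract the same amount along it until an entry reaches $0$ or $1$. Choose between the two directions so that the mean change is zero.
5. Discard row $0$. Return $\theta$ and $q_j=y_j/\tilde y_j$, where $\tilde y_j=y_j+\beta(1-y_j)$.

---

In the statements below, $y$ denotes its final value.

**Lemma 2:** Algorithm 2 returns an assignment in expected time polynomial in $N$ and $\ln(2/\gamma)$. It satisfies $E[y]=x$, $E[\theta\mid y]=y$, and
$$\sum_{\text{links }j}y_j(1-q_j)\le20\gamma d. \tag{3}$$

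*Proof:* We first show that Step 2 leaves $S$ nonempty. By Kirchhoff's theorem [14, Section 4.2], $\Pi_{rr}$ is the fraction of the maximal spanning forests of the undirected multigraph $S$ that avoid $r$. Initially there are at most $\binom{6g}{g}<2^{5g}$ such forests. Deleting an arc that is not a bridge more than halves their number, so this happens fewer than $5g$ times. Deleting a bridge keeps their number and adds a component, so this happens at most $g$ times. Thus some arc survives.

Let $v$ be the change of $y$ in one execution of Step 3. It is symmetrically distributed and preserves all row and column sums. The entries of $\Pi$ lie in $[-1,1]$, and $\Pi^2=\Pi$. Therefore
$$\sum_j\frac{|v_j|}{y_j}\le\frac12,\qquad E[\phi\phi^{\top}]=\frac{\varepsilon^2}{|S|}\Pi, \tag{4}$$
where the sum is over the entries in pairs of $S$. In particular, $y$ stays in $[0,1]$ entrywise.

The potential $\sum_{j:\,x_j>\gamma}\ln(1/y_j)$ stays in $[0,2d\ln(2/\gamma)]$. We have
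$$\ln(1+\zeta)\le\zeta-\zeta^2/4\qquad(|\zeta|\le1/2). \tag{5}$$
So a step raises the potential in expectation by at least $\frac14\sum_jE[v_j^2]/y_j^2$. The smallest entry in a pair of $S$ alone contributes $\Omega(g^{-3})$, by (4) and $\Pi_{rr}\ge1/2$. The expected number of steps is therefore $O(g^3d\ln(2/\gamma))$, and each takes polynomial time. The walk is a bounded martingale, so $E[y]=x$.

All row and column sums are integers. Hence Step 4 finds a cycle whenever a fractional entry exists. It ends after at most $2d$ moves with an assignment of conditional mean $y$.

For (3), note that $y_j(1-q_j)\le\min\{y_j,\beta(1-y_j)\}$. Links that are not live contribute at most $\gamma d$. A link that is the only live entry of its column has $1-y_j\le g\gamma$, so such links contribute at most $\gamma d$. There are at most $18g$ other live entries, and they contribute at most $18g\beta\le18gk\gamma\le18\gamma d$. ∎

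**Lemma 3:** Let $\alpha=1/20$, and let the functions $f_j$ be positive, nondecreasing, and concave on $[0,1]$. Then
$$E\prod_jf_j(y_j)^\alpha\le\prod_jf_j(x_j)^\alpha,\qquad E\Big[\prod_jf_j(\theta_j)^{\alpha/g}\,\Big|\,y\Big]\le\prod_jf_j(y_j)^{\alpha/g}.$$

*Proof:* Set $f_j=1$ on row $0$, and consider one step $v$ of the walk from a point $y$. For every real vector $c$, (4) and $\Pi_{rr}\ge1/2$ give
$$E\langle c,v\rangle^2\le\frac{\varepsilon^2}{|S|}\sum_{r\in S}(c_{r^+}-c_{r^-})^2\le4\sum_jc_j^2E[v_j^2].$$
For the entries in pairs of $S$, let $\zeta_j=v_jf_j'(y_j)/f_j(y_j)$, where $f'_j$ is a supergradient. The hypotheses imply $0\le f_j'(y_j)/f_j(y_j)\le1/y_j$, so $\sum_j|\zeta_j|\le1/2$.

Put $U=\sum_j\zeta_j$ and $W=\sum_j\zeta_j^2\le1$. Then $E[U^2]\le4E[W]$, and $E[U]=E[UW]=0$ by symmetry. By concavity and (5), the step multiplies $\prod_jf_j^\alpha$ by at most $e^{\alpha(U-W/4)}$. Since $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, the mean of this factor is at most
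$$1-\tfrac{\alpha}{4}E[W]+5\alpha^2E[W]=1 .$$
The product is thus a bounded supermartingale, which proves the first inequality.

A move in Step 4 changes at most $2(g+1)\le4g$ entries. Their exponents sum to at most $4\alpha<1$, so the product is a concave function of the amount moved. Jensen's inequality proves the second inequality. ∎

Lemma 3 yields Chernoff bounds. Let $c\ge0$, $\Xi=\sum_j\min(1,c_jy_j)$, and $\mu\ge\langle c,x\rangle$. For $\lambda\ge0$, take
$$f_j(y)=1+(e^\lambda-1)\min(1,c_jy)\ge e^{\lambda\min(1,c_jy)}.$$
This gives the first bound below, and Markov's inequality with $e^\lambda=v/\mu$ gives the second:
$$E\,e^{\alpha\lambda\Xi}\le e^{\alpha(e^\lambda-1)\mu},\qquad \Pr(\Xi\ge v)\le(e\mu/v)^{\alpha v}\quad(v\ge\mu>0). \tag{6}$$
Conditionally on $y$, the same bounds hold with $(\theta,y,\alpha/g)$ in place of $(y,x,\alpha)$.

The next lemma is the main step. By the cycle example above, it would be false for every sampler if all $q_j$ were $1$.

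**Lemma 4:** There is an absolute constant $\kappa>0$ such that, for every $\ell\in[0,1]^d$ and every set $M$ of $k$ links,
$$E\exp\Big(\kappa\gamma\sum_{j\in M}(\hat\ell_j-\ell_j)\Big)\le1 .$$

*Proof:* All sums are over $M$ unless marked otherwise. Put
$$b_j=\frac{\gamma\ell_j}{x_j+\gamma}\le1,\qquad\bar b=\frac1k\sum_jb_j,\qquad\xi_j=b_jy_j\Big(\frac{\theta_j}{\tilde y_j}-1\Big),\qquad X=\sum_j\xi_j .$$
Then $\gamma\hat\ell_j=b_jy_j+\xi_j$. We may assume $\bar b>0$. We show, for an absolute constant $\lambda\in(0,1/100]$, that
$$E\exp\Big(\lambda\sum_j(b_jy_j-\gamma\ell_j)\Big)\le e^{-\lambda k\gamma\bar b/2}, \tag{7}$$
$$E\,e^{\lambda X}\le e^{\lambda k\gamma\bar b/2}. \tag{8}$$
The Cauchy–Schwarz inequality then gives the lemma with $\kappa=\lambda/2$.

*Step 1: the walk.* Let $f_j(y)=1+\gamma\ell_jy/(2x_j+\gamma)$ for $j\in M$, and $f_j=1$ otherwise. From $v/(1+v)\le\ln(1+v)\le v$ we get, for $j\in M$,
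$$\ln f_j(y_j)\ge\frac{b_jy_j}2,\qquad\ln f_j(x_j)\le\frac{\gamma\ell_j}2-\frac{\gamma b_j}4 .$$
Lemma 3 gives (7) for $\lambda=\alpha/2$. Jensen's inequality extends it to all smaller $\lambda>0$.

*Step 2: moments of the rounding error.* If $\beta=1$, then $\tilde y_j=1$ and $X\le0$, so (8) holds. Assume from now on that $\beta=k\gamma<1$. Define
$$z_j=\frac{y_j}{k(x_j+\gamma)},\qquad m_j=\min(1,z_j),\qquad m(A)=\sum_{j\in A}m_j .$$
Then $E[z_j]\le1/k$ and $b_jy_j\le\beta z_j$. Since $\max(y_j,\beta)\le\tilde y_j\le1$, we have
$$|\xi_j|\le\frac{b_jy_j}{\tilde y_j}\le m_j,\qquad \nu_j:=-E[\xi_j\mid y]=\frac{\beta b_jy_j(1-y_j)}{\tilde y_j}\in[0,\beta b_j],$$
and
$$E[\xi_j^2\mid y]=(b_jy_j)^2\,\frac{(1-y_j)\big(y_j+\beta^2(1-y_j)\big)}{\tilde y_j^2}\le z_j\nu_j .$$

Let $A\subseteq M$ be determined by $y$, and write $X_A=\sum_{j\in A}\xi_j$. Then $|X_A|\le m(A)$. By Cauchy–Schwarz, $X_A^2\le m(A)\sum_{j\in A}\xi_j^2/m_j$, where terms with $m_j=0$ are omitted. The function $\psi(v)=e^v-1-v$ is convex and at most $v^2e^{|v|}/2$. Hence
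$$\tfrac12E[\psi(2\lambda X_A)\mid y]\le\lambda^2\,m(A)\,e^{2\lambda m(A)}\sum_{j\in A}\max(1,z_j)\,\nu_j . \tag{9}$$
This holds however the coordinates of $\theta$ are correlated.

*Step 3: splitting $M$.* For an integer $\sigma\ge1$, let
$$A'_\sigma=\{j\in M:\ b_j\max(1,z_j)>\sigma\bar b\},\qquad A''_\sigma=\{j\in M:\ z_j<1/\sigma\}.$$
For $j\in A'_\sigma$ we have $m_j=z_j/\max(1,z_j)\le\min\big(1,z_jb_j/(\sigma\bar b)\big)$. So (6) with $\mu=1/\sigma$ and $v=100$ gives
$$\Pr\big(m(A'_\sigma)>100\big)\le\sigma^{-5}.$$
Also $\sigma\,m(A''_\sigma)\le\sum_j\min(1,\sigma z_j)$. So (6) with $\mu=\sigma$ and $v=100\sigma$ gives
$$\Pr\big(m(A''_\sigma)>100\big)\le e^{-5\sigma}\le\sigma^{-5}.$$

Let $\tau$ be the least $\sigma$ with $m(A'_\sigma\cup A''_\sigma)\le200$, and let $A=A'_\tau\cup A''_\tau$. Then $\Pr(\tau>\sigma)\le2\sigma^{-5}$, so $E[\tau^4]$ is bounded by an absolute constant. For $F=m(M)$, the first bound in (6) with $\mu=1$ gives $E[e^{F/20}]\le2$. By Cauchy–Schwarz, there is an absolute constant $C_0$ with
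$$E\big[\tau^2F^2e^{F/50}\big]\le C_0 . \tag{10}$$

*Step 4: combining the two parts.* For $j\in A$ we use
$$\max(1,z_j)\nu_j\le\nu_j+\beta b_jz_j .$$
For $j\in M\setminus A$ we have $m_j\ge1/\tau$, and therefore
$$\max(1,z_j)\nu_j\le\beta\bar b\tau\le\beta\bar b\tau^2m_j .$$
By convexity, $\psi(\lambda X)\le\frac12\psi(2\lambda X_A)+\frac12\psi(2\lambda X_{M\setminus A})$. Let $\nu=E\sum_j\nu_j=-E[X]$. For $\lambda\le1/100$, (9) and (10) give
$$E\,\psi(\lambda X)\le200e^4\lambda^2(\nu+\beta\bar b)+C_0\lambda^2\beta\bar b\le C_1\lambda^2(\nu+\beta\bar b),$$
where $C_1=200e^4+C_0$. With $\lambda=1/(2C_1)$,
$$E\,e^{\lambda X}=1-\lambda\nu+E\,\psi(\lambda X)\le1+\lambda\beta\bar b/2 .$$
This proves (8). ∎

*4) Regret and Throughput:* We can now prove the main theorem.

**Theorem 5:** Let $\delta\in(0,1)$, and set
$$\Lambda=k\ln(eK)+\ln(2/\delta),\qquad\gamma=\sqrt{\Lambda/(nd)} .$$
If $\gamma\le1/K$, run Algorithm 1 with $B=1$ and Algorithm 2 as the sampler. Otherwise play any assignment. For an absolute constant $C$ and every adaptive adversary,
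$$\Pr\big(\rho\le C\sqrt{nd\Lambda}\big)\ge1-\delta .$$
The expected time per round is polynomial in $N$ and $\log n$.

*Proof:* Note that $\gamma nd=\Lambda/\gamma=\sqrt{nd\Lambda}$. If $\gamma>1/K$, then $\rho\le kn<\gamma nd$. Otherwise we bound the terms of (1). The first is at most $\Lambda/\gamma$.

There are at most $(eK)^k$ sets of $k$ links. Lemma 4 applies in each round, conditionally on the past and on $\ell_t$. By (F1) and a union bound, with probability at least $1-\delta/2$,
$$Z\le\frac{\Lambda}{\kappa\gamma}. \tag{11}$$

Since $p_j\hat\ell_{j,t}\le1$ and $\sum_jw_j=k$, round $t$ has $Q\le\gamma\big(2\sum_j\hat\ell_{j,t}+8k\big)$. Averaging over all sets of $k$ links shows that $\sum_{t,j}\hat\ell_{j,t}\le nd+KZ$. As $\gamma K\le1$, the event (11) implies
$$\sum_{\rm blocks}Q\le10\gamma nd+\frac{2\Lambda}{\kappa\gamma}.$$

It remains to bound the terms $D_t-2V_t$. Let $\eta=1/(60g)$, and note that $e^\lambda-1\le1.3\lambda$ on $[0,1/2]$. By (2), the conditional form of (6), and (3),
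$$E[e^{\eta D_t}\mid\text{past},\ell_t,y]\le\exp\big(1.3\eta(\langle a,y\rangle+20\gamma d)\big).$$
Applying (6) to $\langle a,y\rangle$ and using (2) again gives
$$E[e^{\eta D_t}\mid\text{past}]\le\exp\big(1.69\eta\langle a,x\rangle+26\eta\gamma d\big)\le\exp\big(\eta(2V_t+28\gamma d)\big).$$
By (F1) and $g\le K\le1/\gamma$, with probability at least $1-\delta/2$,
$$\sum_t(D_t-2V_t)\le28\gamma nd+60g\ln(2/\delta)\le88\sqrt{nd\Lambda}.$$
The bound follows with $C=99+3/\kappa$. Lemma 2 gives the running time. ∎

As in [13], let a round take time $t_{sp}$ for sensing and probing and time $t_a$ for accessing, so that the lifetime is $T=n(t_{sp}+t_a)$. The throughput lost against the best fixed assignment, also accessed in every round, is $t_a\rho/T$. Theorem 5 thus gives the following.

**Corollary 6:** With probability at least $1-\delta$, the throughput lost is at most $C\sqrt{gN\Lambda(t_{sp}+t_a)/T}$.

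### B. Reducing the Time Complexity

The learner in Algorithm 1 takes time $O(d)$ per block, apart from reading the observations. With blocks of about $K$ rounds, this is $O(k)$ per round. We now give a sampler of comparable cost, based on Euler splitting [7] and bitwise rounding as in [5].

**Lemma 7:** Let the entries of $x\in\mathcal P$ be multiples of $2^{-h}$, and let $\bar h=h+1$. After preprocessing in time $O(d\bar h\log(2K))$ and space $O(d\bar h)$, independent assignments with mean $x$ can be drawn in time $O(k\bar h)$ each.

*Proof:* Pack the channels, in order, into bins of total column sum at most $1$. Open a new bin only when the next channel does not fit. Two consecutive bins then have total greater than $1$, so there are fewer than $2k$ bins.

Write each $x_j$ in binary. Each nonzero digit gives an *atom*: a copy of link $j$ with weight $2^{-l}$, joining its group to the bin of its channel. This is a bipartite multigraph with at most $3k$ vertices and $d\bar h$ atoms. Call a collection of atoms *valid* if its weight is $k_u$ at each group $u$ and at most $1$ at each bin.

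Given atoms of one weight $2^{-l}$, pair them at every vertex, leaving at most one unpaired there. Each atom has at most one partner on each side, so the partner relation consists of paths and even cycles. In linear time we can therefore two-color the atoms so that partners differ. *Keeping* a color means doubling its atoms and deleting those of the other color. This changes the weight at a vertex only if the vertex has an unpaired atom, and then by $\pm2^{-l}$.

*Preprocessing.* To split a valid collection, treat each weight separately. Set aside a forest whose removal makes all degrees even. It can be found in linear time by processing a spanning forest from its leaves. Color the remaining atoms; none is unpaired, and the two colors are equally numerous.

One child keeps the first color in every weight class, and the other child keeps the second. Both receive the forests unchanged. The children are valid, and their link weights average to those of the parent. If the parent has $s$ atoms, each child has at most $(s+3k\bar h)/2$.

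Split recursively to depth $\lceil\log_2K\rceil$, storing only the current level. By induction, a node at depth $r$ has at most $\bar h(2^{-r}d+3k)$ atoms. So each level has $O(d\bar h)$ atoms and each leaf has $O(k\bar h)$.

*Sampling.* Copy a uniformly random leaf. For $l=h,\dots,1$, color its atoms of weight $2^{-l}$ and keep a uniformly random color. This preserves the expected weight of each link. A vertex with an unpaired atom has weight an odd multiple of $2^{-l}$, so it is a bin of weight at most $1-2^{-l}$. Validity is therefore preserved.

At the end all weights are $1$, and the atoms form an assignment. Each weight class passes at most half of its atoms, plus $3k$, to the next. So the time is $O(k\bar h)$. ∎

**Theorem 8:** Let $\delta\in(0,1)$, $\Lambda'=k\ln(3K/\delta)$, and $\gamma=\sqrt{\Lambda'/(nd)}$. If $\gamma\le1/K$, run Algorithm 1 with $B=\lceil K\rceil$, the sampler of Lemma 7, and all $q_{j,t}=1$. Otherwise play any assignment. Against every adaptive adversary,
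$$\Pr\big(\rho\le107\sqrt{nd\Lambda'}\big)\ge1-\delta .$$
The amortized time per round is $O(k\log(2n)\log(2K))$, and the space is $O(d\log(2n))$.

*Proof:* As before, we may assume $\gamma\le1/K$. Then $B\le\min(n,2K)$ and $1/\gamma\le n$. There are at most $2n/B$ blocks, so Lemma 7 gives the time and space bounds. The first term of (1) is at most $\sqrt{nd\Lambda'}$. We bound each of the other three with failure probability $\delta/3$.

Let $n_j$ be the number of times link $j$ is probed in a block. Given the earlier blocks, $n_j$ is binomial whatever the adversary does, so $E[n_j^2]\le Bx_j+B^2x_j^2$. For $j=(u,i)$ we have $G_j\le s_in_j/(x_j+\gamma)+2B$. Hence $Q\le\langle w,G\rangle\le3Bk$, and
$$E[Q\mid\text{past}]\le\gamma\Big(2\sum_j\frac{Bx_j+B^2x_j^2}{x_j+\gamma}+8B^2k\Big)\le12\gamma B^2k .$$
By (F2), $\sum_{\rm blocks}Q\le96\gamma nd+6K\Lambda'\le102\sqrt{nd\Lambda'}$.

By (2), $D_t\in[0,k]$ has conditional mean at most $V_t+\gamma d$. So (F2) gives $\sum_t(D_t-2V_t)\le3\sqrt{nd\Lambda'}$.

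Finally, we follow [15]. If $x_j>0$, then $e^{\gamma\hat\ell_{j,t}}\le1+\gamma\ell_{j,t}\theta_{j,t}/x_j$, and if $x_j=0$, then $\hat\ell_{j,t}=0$. Hence $Z_j=\sum_t(\hat\ell_{j,t}-\ell_{j,t})$ satisfies $E[e^{\gamma Z_j}]\le1$. By convexity, $e^{\gamma Z/k}\le\frac1k\sum_je^{\gamma Z_j}$, which has mean at most $K$. Markov's inequality gives $Z\le\Lambda'/\gamma=\sqrt{nd\Lambda'}$. ∎

## IV. PERFORMANCE STUDY BY LOWER BOUNDS

We now show that the order in Theorem 5 cannot be improved. The adversary withdraws a link's bonus once the link has been probed often. This device is due to Bacchiocchi, Cesari, and Colomboni [3]. We analyze it for assignments by a posterior argument that yields both terms of $\Lambda$.

**Theorem 9:** There are absolute constants $c,\delta_0>0$ with the following property. Suppose the groups have equal size and $K\ge2$. For every $n\ge1$, every $\delta\in(0,\delta_0]$, and every scheme, some adaptive adversary forces
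$$\Pr\big(\rho\ge c\min\{kn,\sqrt{nd\Lambda}\}\big)>\delta .$$

The condition $K\ge2$ always holds when $g\ge2$. For $g=1$ it means $k\le N/2$.

*Proof:* Let $H=\ln K+\frac1k\ln(1/\delta)$. For $\delta\le1/2$ we have $\Lambda\le3kH$, so it suffices to force regret of order $k\min\{n,\sqrt{nKH}\}$. Let $H_0$ and $n_0$ be large absolute constants, fixed in Case 2.

*Case 1: $H\le H_0$ or $n\le n_0$.* Here regret of order $k\sqrt n$ suffices. Let all rates be independent fair bits.

There is a family of assignments given by at least $k/3$ binary choices on disjoint sets of links. If $g=1$, give each user two private channels. If $g\ge2$, fix an assignment, form $\lfloor g/2\rfloor k/g\ge k/3$ disjoint pairs of users from different groups, and allow each pair to swap channels.

Let $\rho'\le\rho$ be the regret against this family. The scheme's expected gain is $kn/2$. By Khintchine's inequality, taking the better side of each choice adds $\Omega(\sqrt n)$ in expectation. Thus $E[\rho']=\Omega(k\sqrt n)$. The family uses at most $2k$ links, so the triangle inequality in $L^2$ gives $E[\rho'^2]\le4k^2n$. By the Paley–Zygmund inequality, $\rho'\ge E[\rho']/2$ with probability at least an absolute constant. Take $\delta_0$ below this constant.

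*Case 2: $H>H_0$ and $n>n_0$.* Set
$$\pi=\frac1{2560},\qquad m=\Big\lfloor\frac{3n}{2K}\Big\rfloor,\qquad\Delta=\min\Big\{\frac14,\ \frac1{10}\sqrt{\frac{KH}n}\Big\}.$$
The adversary secretly makes each link *favorable*, independently with probability $\pi$. In each round the rates are conditionally independent bits. A favorable link that has so far been probed at most $m$ times has mean $\frac12+\Delta$. Every other link has mean $\frac12$. The *history* consists of the scheme's random choices and observations over all $n$ rounds.

*Step 1: a typical history.* Let $Y_j=\sum_t\theta_{j,t}(R_{j,t}-\frac12)$. Write $Y_j=\tilde Y_j+\Delta J_j$, where $J_j\le m+1$ counts the probes that carried a bonus. The $\tilde Y_j$ are orthogonal martingale sums, and $\sum_jE[\tilde Y_j^2]\le kn/4$.

Whether a link is ever probed is independent of whether it is favorable. At most $\min(d,kn)$ links are ever probed. Hence $E\sum_jJ_j\le\pi(md+kn)\le\frac52\pi kn$. By the inequalities of Markov and Chebyshev, with probability at least $5/8$ the history satisfies
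$$\sum_j\min(Y_j,0)^2\le2kn,\qquad\sum_jY_j\le\frac{\Delta kn}{128}+\sqrt{2kn}. \tag{12}$$
Fix such a history.

*Step 2: the posterior.* Call $j$ a *candidate* if it was probed at most $m$ times and $Y_j\ge-5\sqrt{n/K}$. At most $2d/3$ links fail the first condition. By (12), at most $2d/25$ fail the second. So there are at least $d/4$ candidates.

The likelihood of the history factors over links. Given the history, the links are therefore still favorable independently. For a candidate, each observation $R$ multiplies the likelihood ratio of favorable to unfavorable by $1+4\Delta(R-\frac12)$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, the ratio is at least
$$\exp(4\Delta Y_j-4\Delta^2m)\ge\exp(-2\sqrt H-0.06H).$$
Its posterior probability of being favorable is at least $\pi$ times the right side. For $H_0$ large enough, this is at least $e^{-H/4}$.

*Step 3: a good assignment.* Build a partial assignment $I$ by inspecting candidates one at a time and adding each favorable one. Skip links whose channel is used or whose group is full. Stop when $|I|\ge k/16$.

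Until then, at most $g|I|+K|I|<d/8$ links are blocked. So, unless we stop earlier, at least $\lceil d/8\rceil$ inspections are possible. The posterior probability of reaching $|I|\ge k/16$ is thus at least
$$\Pr\big(\mathrm{Bin}(\lceil d/8\rceil,e^{-H/4})\ge k/16\big).$$
If $\ln K\ge H/2$, the binomial has mean at least $k\sqrt K/8$, which is at least $8k$ for large $H_0$. The probability is then at least $1/2$ by Chebyshev's inequality. Otherwise $H<\frac2k\ln(1/\delta)$, and the first $\lceil k/16\rceil$ trials all succeed with probability at least $e^{-kH/4}\ge\sqrt\delta$. On success, extend $I$ to an assignment $\chi$.

*Step 4: the regret.* By (12), $\sum_{j\in\chi}Y_j\ge-k\sqrt{2n}$. Given the history and the set of favorable links, the unobserved rates are independent with the means stated above. Each link of $I$ kept its bonus throughout and was unobserved in at least $n-m\ge n/4$ rounds.

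So the sum of $R_{j,t}-\frac12$ over the unobserved rates of $\chi$ has mean at least $\Delta kn/64$ and variance at most $kn/4$. With probability at least $3/4$ it is at least $\Delta kn/64-\sqrt{kn}$. Then (12) gives
$$\rho\ge\frac{\Delta kn}{128}-4k\sqrt n\ge\frac{\Delta kn}{256},$$
where we choose $H_0$ and $n_0$ so that $\Delta\sqrt n\ge1024$. The overall probability is at least $\frac{15}{32}\min\{\frac12,\sqrt\delta\}$, which exceeds $\delta$ when $\delta\le1/5$. ∎

Under the hypotheses of Theorem 9, the best regret that can be guaranteed with probability $1-\delta$ is therefore
$$\Theta\Big(\min\Big\{kn,\ \sqrt{ngN\big(k\ln(gN/k)+\ln(1/\delta)\big)}\Big\}\Big).$$
Theorem 8 attains this order whenever $\delta\ge K^{-O(1)}$. Theorem 9 also shows that a regret bound must depend on $\delta$. The bound displayed in [13, Theorem 8] does not, and we have read it as a statement for fixed $\delta$.

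## V. RELATED WORK

The nonstochastic bandit problem is due to Auer et al. [2]. Li et al. [13] applied exponential weights to sets of $k$ channels, and György et al. [10] gave an analogous high-probability analysis for paths. Uchiya et al. [17] and Kale et al. [11] obtained sharper bounds in expectation for multiple plays, and [11] also treats ordered slates, which are our case $g=k$. Audibert et al. [1] proved the bound $O(\sqrt{kdn})$ for general semi-bandits, in expectation against a fixed comparator.

For bounds with high probability, Neu and Bartók [16] obtained leading terms of order $k\sqrt{dn\ln(eK)}+\sqrt{kdn}\ln(d/\delta)$ with an optimization oracle. Vural et al. [18] saved a factor $\sqrt k$ over earlier high-probability bounds for common rates, so that saving over [13] at fixed $\delta$ is not new here. For general $g$, applying implicit exploration [12], [15] to each link within the mirror descent method of [1] gives $O(\sqrt{kdn\ln(d/\delta)})$. The confidence term in all these bounds has a factor $\sqrt k$ that Theorem 5 removes.

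When only the total rate is observed, Zimmert and Lattimore [20] obtain an additive $\ln(1/\delta)$. Bacchiocchi et al. [3] make that bound efficient for sets of $k$ channels. In our scaling it is $O(k\sqrt{nd\Lambda})$, which is $k$ times the bound of Theorem 5. For one user, Gerchinovitz and Lattimore [9] showed that the confidence term is necessary, and [3] showed that the term $\ln N$ is necessary against adaptive adversaries.

Wen [19] used negatively correlated rounding in adversarial semi-bandits. That rounding relies on an exchange property that matchings lack. Our sampler builds on [4] and [8], and Lemma 3 is a variant of the concentration bound in [4]. Replacing a projection by a penalty is in the spirit of the constraint reduction of Cutkosky and Orabona [6]. The ingredients that we believe to be new are the estimator defined through the intermediate point $y$ and its analysis in Lemma 4.

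## VI. CONCLUSIONS

We determined, up to absolute constants, the high-probability regret of centralized channel access for equal groups of users with $gN\ge2k$. This covers the range from common rates to fully user-dependent rates. We made no attempt to optimize the constants, and the one in Theorem 5 is large. The scheme of Theorem 5 takes polynomial time, while the scheme of Theorem 8 takes time nearly linear in $k$ but has a larger confidence term. We do not know whether one scheme can have both guarantees.
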